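# How Accurate Can Tanimoto Random Features Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features replace the Tanimoto coefficient $T$ of two fingerprints by a dot product in $\mathbb R^M$. The hash-based features of Tripp et al. (2023) do so with mean squared error $(1-T^2)/M$. We ask how far this error can be lowered by an arbitrary feature map, which may be nonlinear, biased, and have dependent coordinates. The error can be reduced to $\kappa(1-T)^2/M$, where for large $M$ the optimal constant $\kappa$ lies between 1 and 2 and depends on the number $k$ of fragments per fingerprint. We prove that $\kappa\to2$ when $k/M\to\infty$, and attain this value with explicit features for both the min-max and the dot product Tanimoto kernels. We also prove that $\kappa\to1$ if and only if $k=M^{o(1)}$. For $k=M^{1/\gamma}$, the excess $\kappa-1$ decays exponentially in $\gamma$, and no faster.

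## 1 Introduction

A molecular fingerprint lists the fragments of a molecule, and two fingerprints are usually compared by the Tanimoto coefficient $|A\cap B|/|A\cup B|$. This coefficient has two positive definite extensions, to non-negative vectors and to all vectors respectively:

$$
T_{MM}(x,y)=\frac{\sum_i\min(x_i,y_i)}{\sum_i\max(x_i,y_i)},\qquad
T_{DP}(x,y)=\frac{x\cdot y}{\|x\|^2+\|y\|^2-x\cdot y}.
$$

Tripp et al. (2023) constructed random features for both. Their features for $T_{MM}$ have variance $(1-T^2)/M$, which they proved optimal within a family built from random hashes. They also showed that no finite-dimensional map is exact. Some error is therefore unavoidable, and it is natural to ask how much.

In this paper we give three answers, according to the setting.

1. **Independent coordinates:** no concatenation of independent unbiased scalar features improves on $(1-T^2)/M$.
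2. **General inputs:** coupling the coordinates lowers the error to $(2+o(1))(1-T)^2/M$ for both kernels. No feature map achieves a constant below 2.
3. **Sparse fingerprints:** with at most $k$ fragments from an unbounded vocabulary, the constant drops to 1 exactly when $k=M^{o(1)}$. It cannot drop further.

The gain over hash-based features is unbounded as $T\to1$, which is the range relevant to telling close analogues apart. Section 3 treats the first two settings and section 4 the third. Both of our constructions use the higher terms of the kernel's power series to cancel errors that a fingerprint can detect on its own.

## 2 Background: Tanimoto kernels and relative error

The formula for $T_{DP}$ makes sense for non-zero vectors in any real Hilbert space. The unary encoding $x\mapsto(\mathbf 1_{[0,x_i]})_i$ turns $\sum_i\min(x_i,y_i)$ into an inner product, so $T_{MM}$ is a special case (see Tripp, 2026). We write $T$ for all of these kernels. In terms of the Dice coefficient $D$, the power series of Tripp et al. (2023) reads

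$$
T=\frac{D}{2-D}=\sum_{r\ge1}2^{-r}D^r\in\left[-\tfrac13,1\right],\qquad D(x,y)=\frac{2\,x\cdot y}{\|x\|^2+\|y\|^2}.\tag{1}
$$

A *feature map* is any random function $\phi$ with values in $\mathbb R^M$, drawn without seeing the data. Its error on a pair is

$$
\mathrm{MSE}(x,y)=\mathbb E\big(\phi(x)\cdot\phi(y)-T(x,y)\big)^2 .
$$

Let $\mathcal F_k$ be the family of non-empty sets of at most $k$ fragments from a countably infinite vocabulary. By unary encoding, it covers count fingerprints of total count at most $k$.

**Definition 2.1.** $\kappa(M,k)$ is the infimum of all $\kappa$ for which some feature map $\phi:\mathcal F_k\to\mathbb R^M$ satisfies

$$
\mathrm{MSE}(A,B)\le\kappa\,\frac{(1-T(A,B))^2}{M}\qquad\text{for all }A,B\in\mathcal F_k.\tag{2}
$$

Thus $\kappa(M,k)/M$ is the least worst-case mean squared *relative* error for the Tanimoto distance $1-T$. Taking $A=B$ in (2) forces $\|\phi(A)\|=1$ almost surely. Distinct members of $\mathcal F_k$ satisfy $1-T\ge1/k$, so the hash-based features give $\kappa(M,k)\le2k-1$. Throughout, $C$ denotes an absolute constant which may change from line to line.

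## 3 Optimal random features for general inputs

### 3.1 A floor at each similarity level

Let $X,X'$ be i.i.d. vectors in $\mathbb R^M$ with mean $\mu$ and covariance $\Gamma$. Put $\Gamma^0=\Gamma-(\operatorname{Tr}\Gamma/M)I$. Expanding both vectors around $\mu$ gives

$$
\mathbb E(X\cdot X'-t)^2=(\|\mu\|^2-t)^2+\frac{(\operatorname{Tr}\Gamma)^2}{M}+2\mu^\top\Gamma\mu+\|\Gamma^0\|_F^2.\tag{3}
$$

This identity yields a first lower bound, by a variant of the argument of Welch (1974).

**Proposition 3.1.** *Suppose that $\mathbb E\|\phi(A)\|^2=1$ on $\mathcal F_k$ and that $\sup_A\mathbb E\|\phi(A)\|^4<\infty$. Let $t=c/(2k-c)$ for an integer $0\le c<k$. Then*

$$
\sup_{T(A,B)=t}\mathrm{MSE}(A,B)\ge\frac{(1-t)^2}{M+1}.
$$

*If $\phi=M^{-1/2}(f_1,\dots,f_M)$ with independent unbiased scalar features $f_j$, the supremum is at least $(1-t^2)/M$.*

*Proof.* Take sets $A_1,\dots,A_n$ of size $k$ which share $c$ fragments and are otherwise disjoint. Given $\phi$, apply (3) to $X=\phi(A_i)$ with $i$ uniform. Pairs of equal indices contribute $O(1/n)$ in expectation. With $s=\mathbb E\|\mu\|^2$, Jensen's inequality bounds the expectation of (3) below by

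$$
(s-t)^2+\frac{(1-s)^2}{M}\ge\frac{(1-t)^2}{M+1}.\tag{4}
$$

Letting $n\to\infty$ proves the first claim.

For an unbiased scalar feature $f$, the average of $\mathbb E f(A_i)^2f(A_j)^2$ over $i,j$ equals $\mathbb E\big(n^{-1}\sum_if(A_i)^2\big)^2\ge1$. The average variance over distinct pairs is therefore at least $1-t^2-O(1/n)$. Variances of independent coordinates add, which gives the second claim. ∎

So the features of Tripp et al. are optimal in a much larger class than the one they considered. To do better, we couple the coordinates.

### 3.2 Rebalancing before normalizing

Normalizing a Gaussian sketch of the kernel gives the classical variance $(1-T^2)^2/M$ of a sample correlation, to leading order. Near $T=1$ this is $4(1-T)^2/M$. Half of that error arises because dividing by a random norm also rescales short distances. We remove this half.

Let $g$ be a circular complex Gaussian linear functional with $\mathbb E\,g(x)\overline{g(y)}=x\cdot y$. Independently, let $\omega$ have density $\frac12\operatorname{sech}(\pi\omega/2)$, whose characteristic function is $\operatorname{sech}$. Then

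$$
Z(x)=g(x)\,\|x\|^{-1+\mathrm i\omega}\qquad\text{satisfies}\qquad\mathbb E\,Z(x)\overline{Z(y)}=D(x,y).
$$

For the rest of the series (1), draw $r\ge2$ with probability $q_r=\frac1{10}(\frac9{10})^{r-2}$ and multiply independent copies of $Z$:

$$
Y(x)=(2^{-r}/q_r)^{1/2}\,Z_1(x)\cdots Z_r(x).
$$

Fix $L\ge1$ and $m=\lfloor(M-1)/2\rfloor$. Using independent copies of $Z$ and $Y$, define $U(x),V(x)\in\mathbb C^m\cong\mathbb R^{2m}$ by

$$
U_j=\frac1{\sqrt{2mL}}\sum_{l=1}^LZ_{jl},\qquad V_j=\frac1{\sqrt{mL}}\sum_{l=1}^LY_{jl}.
$$

These are unbiased features for $D/2$ and $T-D/2$, so $U+V$ is unbiased for $T$. The new step is to measure the error in the squared norm and move that much weight from $U$ to $V$:

$$
e=\|U+V\|^2-1,\qquad w=(1-e)\,U+(1+e)\,V.\tag{5}
$$

To first order this leaves the norm unchanged. Because $V$ varies faster than $U$, it stretches short distances, by exactly the factor that normalizing $w$ then removes.

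A spare coordinate keeps the normalization smooth when $w$ is small. Let $Q$ be the $2\times2$ Gram matrix of $(U,V)$. Then $\|w\|^2$ is a polynomial in $Q$, equal to 1 at $Q=I/2$. Fix a smooth function $\chi$ which equals $\pi/2$ near $I/2$ and has compact support in the region where this polynomial exceeds $1/4$. Our features, padded with a zero if $M$ is even, are

$$
\phi=\Big(\sin\chi(Q)\,\frac{w}{\|w\|},\ \cos\chi(Q)\Big).\tag{6}
$$

**Theorem 3.2.** *Let $M\ge3$. For all non-zero $x,y$, the features (6) have bias at most $C(1-T)/M$ in absolute value, and*

$$
\mathrm{MSE}(x,y)=\Big(v(T)+O\big(L^{-1}+M^{-1/4}\big)\Big)\frac{(1-T)^2}{M},
$$

*where the implied constant is absolute and*

$$
v(T)=2-\Big(\frac{1-T}{1+T}\Big)^2(1+2T-T^2)\le2 .
$$

The proof is in Appendix B.1. Evaluating $\phi$ requires $O(LM)$ Gaussian functionals in expectation. Each costs time proportional to the number of non-zero entries for $T_{DP}$, or to the total count for $T_{MM}$ on count fingerprints. For $T_{DP}$ the map is smooth on $\mathbb R^d\setminus\{0\}$, and it needs no bound on the ratio of input norms.

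### 3.3 The constant 2 cannot be improved

Since $v(0)=1$, Proposition 3.1 shows that these features are asymptotically optimal at $T=0$. The limit $v(1)=2$ is also forced.

**Theorem 3.3.** *For all $M,k\ge1$,*

$$
\kappa(M,k)\ge2-C\big(M^{-1/2}+(M/k)^{1/2}\big).
$$

The proof, in Appendix B.2, isolates a component of the error which the nonlinear part of a feature map cannot cancel. It uses a vocabulary of only $2k$ fragments. The constant 2 is therefore optimal for both kernels in input dimension $d$ whenever $M\to\infty$ and $d/M\to\infty$.

## 4 Sparse fingerprints and their random features

### 4.1 Cancelling the error on shared fragments

The series (1) gives an exact feature vector $\Psi_A$ whose coordinates are indexed by words in the fragments of $A$. For a pair $A,B$, each of $\Psi_A,\Psi_B$ has a *shared* part, on words in $A\cap B$, and a *private* remainder. The error of a Gaussian projection splits accordingly into four terms. The private–private term has variance at most $(1-T)^2/M$.

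Each of the other three terms can be expressed using the fragments of just one of the two sets. That set can add a correction to its features which cancels the term for every possible partner. The shared–shared term is then cancelled twice, and we restore it using concatenated words. Doing this for words of length at most $R$ gives the following bound.

**Theorem 4.1.** *For every integer $R\ge1$ there is a constant $C_R$ such that, for all $M,k\ge1$,*

$$
\sqrt{\kappa(M,k)}\le1+6\sqrt{(R+4)2^{-R}}+\frac{C_R\,k^{6R+3}}{\sqrt M}.
$$

The construction and proof are in Appendix B.3. When $k=M^{o(1)}$, a single map thus asymptotically meets the floor of Proposition 3.1 at all of its similarity levels.

### 4.2 Polynomially many features are not enough

The exponent of $k$ in Theorem 4.1 grows as the constant approaches 1. This growth is necessary.

**Theorem 4.2.** *Let $r\ge1$ be an integer. If $k\ge4r$ and $M\le(k/r)^r$, then*

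$$
\kappa(M,k)\ge\frac M{M+1}+\Big(\frac{87^{-r}}6-\frac1{\sqrt M}\Big)_+^2 .
$$

The proof is in Appendix B.4. Near the floor, the last two terms of (3) must be small for every choice of shared fragments. One requires $\Gamma$ to be nearly isotropic, and the other requires it to nearly vanish along $\mu$. An $r$-th finite difference produces too many such directions for both to hold.

### 4.3 The optimal constant

We can now state the main result.

**Theorem 4.3.** *Let $M\to\infty$, with $k=k(M)\ge1$ arbitrary.*

1. *$1-o(1)\le\kappa(M,k)\le2+o(1)$.*
2. *If $k/M\to\infty$, then $\kappa(M,k)\to2$.*
3. *$\kappa(M,k)\to1$ if and only if $\log k/\log M\to0$.*
4. *If $k=\lfloor M^{1/\gamma}\rfloor$ for a fixed $\gamma\ge1$, then every limit point of $\kappa(M,k)-1$ lies in $[e^{-C\gamma},\,Ce^{-\gamma/C}]$.*

*Proof.* Part 1 follows from Proposition 3.1 and from Theorem 3.2 with $L=M$. Theorem 3.3 then gives part 2.

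If $\log k/\log M\to0$, let $M\to\infty$ and then $R\to\infty$ in Theorem 4.1. Otherwise $k\ge M^{1/\gamma}$ along a subsequence for some $\gamma\ge1$. On that subsequence, Theorem 4.2 with $r=\lfloor\gamma\rfloor+1$ keeps $\kappa$ bounded away from 1. This proves part 3.

The same choice of $r$ gives the lower bound in part 4. For the upper bound, use Theorem 4.1 with $R=\lfloor(\gamma-7)/12\rfloor$ when $\gamma\ge19$, and part 1 otherwise. ∎

## 5 Related work

Besides Tripp et al. (2023), the closest work is fpsketch (Tripp, 2026), which evaluates $T_{DP}$ on CountSketches of unary encodings. For large fingerprints of equal size, its leading variance is $(1-T)^2(1+3T)^2/(4M)$, a relative constant of 4. Its estimate is nonlinear in the sketches. It therefore does not give a low-rank kernel matrix, and our lower bounds do not apply to it. Collision estimators also fall outside our model. Among these, SuperMinHash (Ertl, 2017) gains a factor of about two on small sets by reducing sampling noise.

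Relative error for kernel distances was studied by Chen and Phillips (2017) and Cheng et al. (2023), for stationary kernels and without sharp constants. Skorski (2021) found the optimal relative error of *linear* Euclidean embeddings, which tends to $2/(M+2)$ in high input dimension. Theorem 3.3 obtains the constant 2 for arbitrary maps on binary inputs, while Theorem 4.1 shows that it fails on sparse ones.

The idea of using known norms to reduce projection variance is due to Li et al. (2006). Their likelihood estimator of a correlation $\rho$ has leading variance $(1-\rho^2)^2/((1+\rho^2)M)$, but solves a cubic equation for each pair. Step (5) builds almost the same gain into the features themselves. Plain normalization of random features was studied by Li (2017) and tested by Tripp et al. (2023). Our scalar features combine the hyperbolic secant spectrum of Vedaldi and Zisserman (2012) with the random products of Kar and Karnick (2012), in the complex form of Wacker et al. (2022).

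## 6 Comparison of error curves

Table 1 evaluates the leading-order formulas. These are analytic values, not measurements.

**Table 1:** $M\times\mathrm{MSE}$ for large $M$ and $L$.

| Method | Dot product? | $T=0$ | $0.25$ | $0.5$ | $0.75$ | $0.9$ |
|---|---|---|---|---|---|---|
| Hash features (Tripp et al., 2023) | yes | 1 | 0.938 | 0.750 | 0.438 | 0.190 |
| Normalized Gaussian sketch | yes | 1 | 0.879 | 0.563 | 0.191 | 0.036 |
| Theorem 3.2 (all inputs) | yes | 1 | 0.834 | 0.451 | 0.123 | 0.020 |
| Theorem 4.1 ($k=M^{o(1)}$) | yes | 1 | 0.563 | 0.250 | 0.063 | 0.010 |
| fpsketch (equal sizes) | no | 0.25 | 0.431 | 0.391 | 0.165 | 0.034 |

## 7 Discussion and conclusion

The optimal mean squared relative error of Tanimoto random features is asymptotically $2/M$ for general inputs and $1/M$ for sparse ones. The boundary of the second regime is exactly $k=M^{o(1)}$.

These results have limitations. Our features are slightly biased, and we have not shown that exactly unbiased features reach the same constants. We have not optimized the lower-order terms in Theorem 3.2 or tested the features on molecular data. Theorem 4.1 is an existence result, with no claim of efficiency. Finally, the exact constant remains open when $k$ is polynomial in $M$ and $k=O(M)$, as does the optimality of $v(T)$ at intermediate similarities.

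## A Notation

We write $\|\cdot\|$ for Euclidean and Hilbert norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_p$ for the $L^p$ norm of a random variable. Also $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$.

We use the Marcinkiewicz–Zygmund inequality in the following form. For centred i.i.d. variables and $p\ge2$,

$$
\Big\|n^{-1/2}\sum_{i=1}^nX_i\Big\|_p\le C_p\|X_1\|_p.\tag{7}
$$

## B Proofs

### B.1 Proof of Theorem 3.2

The case $x=y$ is immediate. Otherwise put $\delta=\sqrt{1-T}\in(0,2]$. We linearize the relative error, uniformly in $\delta$.

**Moments.** Let $\hat x=x/\|x\|$, $\hat y=y/\|y\|$ and $s=\log(\|x\|/\|y\|)$. Then $D=(\hat x\cdot\hat y)\operatorname{sech}s$, which implies

$$
\|\hat x-\hat y\|^2\le4(1-D),\qquad\min(1,s^2)\le C(1-D).
$$

Moreover $1-D=(1-T)/(1+T)\le\frac32\delta^2$. Since

$$
|Z(x)-Z(y)|\le|g(\hat x-\hat y)|+|g(\hat y)|\min(2,|\omega s|),
$$

we get $\|Z(x)-Z(y)\|_6\le C\delta$. Also $\mathbb E|Z(x)|^6=6$. Telescoping the product of independent factors gives

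$$
\mathbb E|Y(x)|^6+\delta^{-6}\,\mathbb E|Y(x)-Y(y)|^6\le C\sum_{r\ge2}r^6q_r^{-2}(6/8)^r\le C,
$$

because $6/8<(9/10)^2$.

Let $\dot U=(U(y)-U(x))/\delta$, and define $\dot V$ likewise. The $m$ rows of $\sqrt m\,(U(x),V(x),\dot U,\dot V)$ are i.i.d. Each is a normalized sum of $L$ centred i.i.d. vectors with sixth moment at most $C$. Let $H$ be the real $4\times4$ Gram matrix of $(U(x),V(x),\dot U,\dot V)$, and put $\bar H=\mathbb EH$ and $\Xi=H-\bar H$. Two applications of (7) give

$$
\|\bar H\|_F\le C,\qquad\mathbb E\|\Xi\|_F^2\le C/m,\qquad\mathbb E\|\Xi\|_F^3\le Cm^{-3/2}.\tag{8}
$$

**Uniform linearization.** Write (6) as $\phi=(a(Q)U+b(Q)V,\ c(Q))$, where $a$, $b$ and $c-1$ are smooth and compactly supported. On their supports $\|U\|$ and $\|V\|$ are bounded. Hence $\phi$ is a Lipschitz function of $(U,V)$, with a constant independent of $m$.

The matrix $Q_x$ is a block of $H$, and $Q_y=Q_x+\delta\dot Q$, where $\dot Q$ is polynomial in $(H,\delta)$. Therefore

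$$
\dot a:=\frac{a(Q_y)-a(Q_x)}\delta=\int_0^1\nabla a(Q_x+u\delta\dot Q)\cdot\dot Q\,du
$$

is smooth in $(H,\delta)$, including at $\delta=0$. The same holds for $\dot b$ and $\dot c$. Now

$$
\frac{\phi(y)-\phi(x)}\delta=\big(a(Q_y)\dot U+b(Q_y)\dot V+\dot a\,U(x)+\dot b\,V(x),\ \dot c\big).
$$

It follows that

$$
\frac{1-\phi(x)\cdot\phi(y)}{1-T}=\frac{\|\phi(y)-\phi(x)\|^2}{2\delta^2}=F(H,\delta)
$$

for a smooth function $F$ which does not depend on $m,L,x,y$. The Lipschitz property gives $0\le F(H,\delta)\le C\operatorname{Tr}H$. At $H=\bar H$ we have $Q_x=Q_y=I/2$, so $F(\bar H,\delta)=1$.

Use Taylor's theorem when $\|\Xi\|_F\le1$, and the bound on $F$ otherwise. This gives

$$
F(H,\delta)=1+\ell(\Xi)+\mathcal R,\qquad|\mathcal R|\le C\min(\|\Xi\|_F,\|\Xi\|_F^2),
$$

where $\ell$ is linear with bounded coefficients. By (8), $|\mathbb E\mathcal R|\le C/m$, which proves the bias bound. Also $\mathbb E\mathcal R^2\le C\,\mathbb E\|\Xi\|_F^3\le Cm^{-3/2}$.

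**The linear term.** Put $W=U+V$ and $\epsilon=W(x)\cdot W(y)-T$. We have $w=W+e(V-U)$, and $(V-U)(x)\cdot W(y)$ has mean $T-D$. To first order in $\Xi$, therefore,

$$
w(x)\cdot w(y)=T+\epsilon+(T-D)(e_x+e_y),\qquad\|w(x)\|^2=1+e_x,\qquad\|w(y)\|^2=1+e_y.
$$

After normalizing, we obtain

$$
-\delta^2\ell(\Xi)=\epsilon-\beta\,\frac{e_x+e_y}2,\qquad\beta=2D-T=1-\frac{(1-T)^2}{1+T}.
$$

The variable $\ell(\Xi)$ is an average, over $m$ i.i.d. rows, of a centred quadratic form with bounded coefficients. The variance of such a form equals its value for a Gaussian row of the same covariance, plus a linear function of the fourth cumulants. Those cumulants are $O(1/L)$.

The laws of $Z$ and $Y$ are invariant under multiplication by a phase, and their covariances are real. The matching Gaussian row thus has i.i.d. real and imaginary parts. For standard real Gaussians $X,X'$ with correlation $T$,

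$$
\operatorname{Var}\Big(XX'-\beta\,\frac{X^2+X'^2}2\Big)=(1+T^2)(1+\beta^2)-4\beta T=(1-T)^2v(T).
$$

Hence $\mathbb E\,\ell(\Xi)^2=(v(T)+O(1/L))/(2m)$. By Cauchy–Schwarz, including $\mathcal R$ changes the second moment by $O(m^{-5/4})$. Finally, $2m=M-O(1)$, and $v\le2$ because $1+2T-T^2>0$ on $[-\frac13,1]$. ∎

### B.2 Proof of Theorem 3.3

Let $\phi$ satisfy (2). We may assume that $\kappa\le2$ and that $1/M$ and $M/k$ are below a small absolute constant. Set

$$
n=\lceil\sqrt{kM}\rceil,\qquad\rho=1-n^{-1/2},\qquad\alpha=\sqrt{2/M}.
$$

For $x\in\{\pm1\}^n$, let $A_x$ consist of $k-n$ fixed fragments together with the fragments $(i,x_i)$, $i\in[n]$. At Hamming distance $h$ we have $1-T=2h/(k+h)$. Write $\phi(x)=\phi(A_x)$, with Fourier expansion $\sum_S\hat\phi(S)x^S$, where $x^S=\prod_{i\in S}x_i$.

**A positive semidefinite component of the error.** For $i,j\in[n]$, define

$$
K_{ij}=\sum_{S\not\ni i,j}\rho^{|S|}\,\hat\phi(S\cup i)\cdot\hat\phi(S\cup j).
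$$

Each $S$ contributes a Gram matrix. The contribution of $S=\emptyset$ has rank at most $M$ and trace $W=\sum_i\|\hat\phi(\{i\})\|^2$. Thus $\|K\|_F^2\ge W^2/M$.

Let $x$ be uniform and $y_i=x_iz_i$, where the $z_i$ are independent signs of mean $\rho$. For $i<j$, put

$$
p_{ij}=z_i+z_j-\frac{2\rho}{1+\rho^2}(1+z_iz_j).
$$

Direct calculation gives

$$
\mathbb E\,p_{ij}(1+z_iz_j)=0,\qquad\mathbb E\,p_{ij}(z_i+z_j)=\mathbb E\,p_{ij}^2=\lambda:=\frac{2(1-\rho^2)^2}{1+\rho^2}.
$$

On the other hand, $\mathbb E_x[x_ix_j\,\phi(x)\cdot\phi(y)]$ equals

$$
\sum_{S\not\ni i,j}z^S\Big[(z_i+z_j)\,\hat\phi(S\cup i)\cdot\hat\phi(S\cup j)+(1+z_iz_j)\,\hat\phi(S)\cdot\hat\phi(S\cup\{i,j\})\Big].
$$

The target $T$ depends only on $z$. So the error $\phi(x)\cdot\phi(y)-T$ has inner product $\lambda K_{ij}$ with $x_ix_jp_{ij}$. These functions are orthogonal, with squared norm $\lambda$. Bessel's inequality gives

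$$
\mathbb E_{x,z}\big(\phi(x)\cdot\phi(y)-T\big)^2\ge\lambda\sum_{i<j}K_{ij}^2\ge\frac\lambda2\Big(\frac{W^2}M-\sum_iK_{ii}^2\Big).\tag{9}
$$

**The diagonal and the trace.** Let $x^{\oplus i}$ be $x$ with its $i$th sign flipped. Since the features have unit norm,

$$
0\le K_{ii}\le I_i:=\sum_{S\ni i}\|\hat\phi(S)\|^2=\tfrac12\,\mathbb E_x\big[1-\phi(x)\cdot\phi(x^{\oplus i})\big].
$$

By (2), $\|I_i\|_2\le(1+\alpha)/k$. Similarly, for independent uniform $x,x'$,

$$
V:=\sum_{S\ne\emptyset}\|\hat\phi(S)\|^2=\mathbb E_{x,x'}\big[1-\phi(x)\cdot\phi(x')\big],\qquad\text{so}\qquad\mathbb EV\ge(1-\alpha)\frac n{k+n}.
$$

Comparing coefficients shows that $W\ge2V-\sum_iI_i$. Hence $\mathbb EW\ge\frac nk(1-3\alpha-2n/k)>0$.

**Conclusion.** The variable $2h=\sum_i(1-z_i)$ has mean $n(1-\rho)$ and variance at most $2n(1-\rho)$. By (2), the expectation of the left side of (9) is at most

$$
\frac\kappa M\cdot\frac{n^2(1-\rho)^2}{k^2}\,(1+2n^{-1/2}).
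$$

Combining the estimates gives

$$
\kappa\,(1+2n^{-1/2})\ge\frac{(1+\rho)^2}{1+\rho^2}\Big[\Big(1-3\alpha-\frac{2n}k\Big)^2-(1+\alpha)^2\frac Mn\Big].
$$

The first factor on the right lies in $[2-1/n,2]$. Also $n\ge M$, and both $n/k$ and $M/n$ are $O(\sqrt{M/k})$. The theorem follows. ∎

### B.3 Proof of Theorem 4.1

For $A,B\in\mathcal F_k$, write $a=|A|$, $b=|B|$ and $c=|A\cap B|$.

**Exact features.** A *word* $\mathbf i$ is a non-empty finite sequence of fragments, with repetition allowed. Write $\mathbf i\subset A$ if all its letters lie in $A$. In $\ell^2(\text{words})\otimes L^2((0,\infty),dz)$, define

$$
\Psi_A=\sum_{\mathbf i\subset A}e_{\mathbf i}\otimes e^{-az}w_{|\mathbf i|}(z),\qquad w_r(z)^2=\frac{z^{r-1}}{(r-1)!}.
$$

Words of length $r$ contribute $c^r/(a+b)^r=2^{-r}D^r$ to $\langle\Psi_A,\Psi_B\rangle$. By (1), this inner product is $T$.

Let $P_A$ be the projection onto words in $A$. Put $\tau=2^{-R}k^{-2}$, and let $\Lambda$ be the projection onto the region $\{|\mathbf i|\le R,\ z\ge\tau\}$. Set $\Phi_A=\Lambda\Psi_A$ and $\theta^2=(R+4)2^{-R}$. For $A\ne B$ and $\Delta=\Psi_A-\Psi_B$, we claim that

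$$
\|h-\Lambda h\|\le\theta\|h\|\qquad\text{for }h\in\{\Psi_A,\Psi_B,\Delta\}.\tag{10}
$$

Indeed, the squared norm of $\Psi_A$ on words longer than $R$ is $2^{-R}$. On $\{z<\tau\}$ it is $\int_0^\tau ae^{-az}dz\le k\tau$. For $\Delta$, the corresponding bounds are

$$
\sum_{r>R}2^{1-r}(1-D^r)\le2(1-T)(R+2)2^{-R}\qquad\text{and}\qquad4k\tau,
$$

where we used $1-D^r\le r(1-D)\le r(1-T)$. Since $\|\Delta\|^2=2(1-T)\ge2/k$, the claim follows.

**Gaussian projection.** Let $G=M^{-1/2}(g_1,\dots,g_M)$, where the $g_j$ are independent standard real Gaussian functionals. We need them only on the linear span of countably many fixed vectors. Put $\mathcal E(h,h')=Gh\cdot Gh'-\langle h,h'\rangle$. The Gaussian fourth moment formula and (7) give

$$
\|\mathcal E(h,h')\|_2^2=\frac{\|h\|^2\|h'\|^2+\langle h,h'\rangle^2}M,\qquad\|\mathcal E(h,h')\|_p\le\frac{C_p\|h\|\|h'\|}{\sqrt M}.\tag{11}
$$

**The correction.** For $s\le R$, choose an orthonormal basis $(h_{sl})_l$ of the span of the $k$ functions $\mathbf 1_{z\ge\tau}\,e^{-bz}w_s(z)$, $b\in[k]$. For words $\mathbf i,\mathbf j\subset A$ of lengths $r,s\le R$, with concatenation $\mathbf{ij}$, define

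$$
u_{\mathbf jl}=e_{\mathbf j}\otimes h_{sl},\qquad d_{\mathbf i,\mathbf j,l}=e_{\mathbf{ij}}\otimes\frac{h_{sl}\,w_s}{w_{r+s}}.
$$

On $z\ge\tau$ we have $(w_s/w_{r+s})^2\le(2R/\tau)^R$, so $\|d_{\mathbf i,\mathbf j,l}\|\le(2R/\tau)^{R/2}$. For every $B\in\mathcal F_k$,

$$
\sum_{\mathbf j,l}\langle u_{\mathbf jl},\Psi_B\rangle\,u_{\mathbf jl}=P_A\Phi_B,\qquad\langle d_{\mathbf i,\mathbf j,l},\Psi_B\rangle=\mathbf 1[\mathbf i\subset B]\,\langle u_{\mathbf jl},\Psi_B\rangle.\tag{12}
$$

Let $\Phi_{A,\mathbf i}$ be the component of $\Phi_A$ on the word $\mathbf i$, and set

$$
\eta_A=-\sum_{\mathbf j,l}\mathcal E(\Phi_A,u_{\mathbf jl})\,u_{\mathbf jl}+\frac12\sum_{\mathbf i,\mathbf j,l}\mathcal E(\Phi_{A,\mathbf i},u_{\mathbf jl})\,d_{\mathbf i,\mathbf j,l}.
$$

This vector depends only on $A$ and $G$. Our feature $\phi(A)$ is the normalization of $\tilde\phi(A)=G(\Psi_A+\eta_A)$, or a fixed unit vector if $\tilde\phi(A)=0$. By (12),

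$$
\langle\eta_A,\Psi_B\rangle=-\mathcal E(\Phi_A,P_A\Phi_B)+\tfrac12\,\mathcal E(P_B\Phi_A,P_A\Phi_B).\tag{13}
$$

There are at most $Rk^R$ words of length at most $R$ in $A$. The norms of the deterministic vectors $u,d$ appearing in $\eta_A$ therefore sum to at most $N:=C'_Rk^{3R+1}$, for some $C'_R\ge1$. By (11), their random coefficients have $L^p$ norm at most $C_p/\sqrt M$. We may assume $M\ge N^2$, since otherwise $\sqrt{\kappa(M,k)}\le k\le kN^2/\sqrt M$ already proves the theorem.

**The error.** Define

$$
\mathcal E'(h,h')=\mathcal E(h,h')-\mathcal E(\Lambda h,\Lambda h'),\qquad X_{AB}=\mathcal E(\Phi_A-P_B\Phi_A,\ \Phi_B-P_A\Phi_B).
$$

Note that $X_{AA}=0$. Expand the dot product and use (13) for both $(A,B)$ and $(B,A)$:

$$
\epsilon_{AB}:=\tilde\phi(A)\cdot\tilde\phi(B)-T=X_{AB}+\mathcal E'(\Psi_A,\Psi_B)+\mathcal R_{AB},
$$

where $\mathcal R_{AB}=\mathcal E(\eta_A,\Psi_B)+\mathcal E(\Psi_A,\eta_B)+G\eta_A\cdot G\eta_B$. Expand $\eta_A,\eta_B$ and apply Hölder's inequality and (11) to each term, which requires no independence. This gives $\|\mathcal R_{AB}\|_4\le CN^2/M$, and hence $\|\epsilon_{AB}\|_4\le CN/\sqrt M$. These statements include the case $A=B$.

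Normalization satisfies the deterministic bound

$$
\Big|\phi(A)\cdot\phi(B)-T-\epsilon_{AB}+\frac T2(\epsilon_{AA}+\epsilon_{BB})\Big|\le C\big(\epsilon_{AB}^2+\epsilon_{AA}^2+\epsilon_{BB}^2\big).
$$

This follows from Taylor's theorem if all three errors are at most $1/2$ in absolute value, and from $|\phi(A)\cdot\phi(B)|\le1$ otherwise. So for $A\ne B$, up to a term of $L^2$ norm at most $CN^2/M$, the error $\phi(A)\cdot\phi(B)-T$ equals

$$
X_{AB}-\frac12\,\mathcal E'(\Delta,\Delta)+\frac{1-T}2\big(\mathcal E'(\Psi_A,\Psi_A)+\mathcal E'(\Psi_B,\Psi_B)\big).\tag{14}
$$

We have $\mathcal E'(h,h)=\mathcal E(h-\Lambda h,h+\Lambda h)$. For the vectors in (10), this has $L^2$ norm at most $2\sqrt2\,\theta\|h\|^2/\sqrt M$. The terms of (14) after the first therefore contribute at most $6\theta(1-T)/\sqrt M$.

The two arguments of $X_{AB}$ are supported on disjoint sets of words. Since $\|P_B\Psi_A\|^2=c/(2a-c)$, their squared norms are at most $f(a-c)$ and $f(b-c)$, where $f(p)=2p/(2p+c)$. By (11), the AM–GM inequality and concavity of $f$,

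$$
\sqrt M\,\|X_{AB}\|_2\le\sqrt{f(a-c)f(b-c)}\le f\Big(\frac{a+b}2-c\Big)=1-T.
$$

Finally, $1-T\ge1/k$ gives $\sqrt{\kappa(M,k)}\le1+6\theta+CkN^2/\sqrt M$, as required. ∎

### B.4 Proof of Theorem 4.2

The claimed bound is below 2. So let $\phi$ satisfy (2) with a constant $\kappa_0<2$, fix any $\kappa\in(\kappa_0,2]$, and put $\varepsilon=\kappa-M/(M+1)$. It suffices to prove the bound for $\kappa$.

**Consequences of small error.** For $x$ uniform in $[q]^k$, let $A_x=\{(i,x_i):i\in[k]\}$ and $\phi(x)=\phi(A_x)$. Write $t(c)=c/(2k-c)$. For $I\subseteq[k]$, an *$I$-pair* consists of two uniform strings which agree on $I$ and are independent elsewhere. Its Tanimoto coefficient is $t(|I|)$, except with probability at most $k/q$.

If $|I|\le k/2$, then $t(|I|)\le1/3$. We can therefore choose $q$ so large that every such $I$-pair satisfies

$$
\mathbb E\big(\phi(y)\cdot\phi(y')-t(|I|)\big)^2\le\kappa\,(1-t(|I|))^2/M.\tag{15}
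$$

Let $\mu_I$ and $\Gamma_I$ be the mean and covariance of $\phi(x)$ given $(\phi,x_I)$. Then $\operatorname{Tr}\Gamma_I=1-\|\mu_I\|^2$. Apply (3) conditionally, and bound its first two terms by (4). Together with (15), this shows that $\varepsilon\ge0$ and

$$
2\,\mathbb E\,\mu_I^\top\Gamma_I\mu_I+\mathbb E\|\Gamma_I^0\|_F^2\le\varepsilon/M.\tag{16}
$$

Next, resample $x$ outside $I$ to obtain $y$, and independently outside $I'$ to obtain $y'$. The result is an $(I\cap I')$-pair, and $\mathbb E[\phi(y)\cdot\phi(y')\mid\phi,x]=\mu_I\cdot\mu_{I'}$. For $|I|,|I'|\le k/2$, Jensen's inequality and (15) give

$$
\big\|\mu_I\cdot\mu_{I'}-t(|I\cap I'|)\big\|_2\le2/\sqrt M.\tag{17}
$$

**Many nearly orthogonal directions.** Let $n=\lfloor k/(4r)\rfloor\ge k/(8r)$. Choose a set $J$ of $2rn\le k/2$ positions, and label it by $[r]\times[n]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^{r\times n}$, let $I(\sigma)=\{(j,l,\sigma_{jl})\}\subset J$. For uniform $\epsilon\in\{\pm1\}^r$, let $\epsilon\sigma$ be $\sigma$ with row $j$ multiplied by $\epsilon_j$. Define

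$$
u_\sigma=\mathbb E_\epsilon\big[\epsilon_1\cdots\epsilon_r\,\mu_{I(\epsilon\sigma)}\big],\qquad\Sigma=\mathbb E_\sigma\,u_\sigma u_\sigma^\top,
$$

where $\sigma$ is uniform. Since $\|u_\sigma\|\le1$, we have $\operatorname{Tr}\Sigma\le1$.

Put $s_j=\sum_l\sigma_{jl}\sigma'_{jl}$, so that $|I(\sigma)\cap I(\sigma')|=\sum_j(n+s_j)/2$. By (17), $u_\sigma\cdot u_{\sigma'}$ is within $2/\sqrt M$ in $L^2$ of

$$
\vartheta(\sigma,\sigma')=\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_r\;t\Big(\frac{rn+\sum_j\epsilon_js_j}2\Big)\Big]=t^{(r)}(\xi)\prod_{j=1}^r\frac{s_j}2.
$$

Here $\xi\in[0,rn]$ is supplied by the mean value theorem for finite differences. On $[0,k]$,

$$
r!\,(2k)^{-r}\le t^{(r)}(\xi)=\frac{2k\,r!}{(2k-\xi)^{r+1}}\le2\,r!\,k^{-r}.
$$

Therefore $\vartheta(\sigma,\sigma)\ge r!\,(n/(4k))^r\ge(32e)^{-r}\ge87^{-r}$. For independent $\sigma,\sigma'$, the $s_j$ are independent with second moment $n$, so

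$$
\mathbb E\,\vartheta(\sigma,\sigma')^2\le4\,(r!)^2k^{-2r}(n/4)^r\le(r/k)^r\le1/M.
$$

We conclude that

$$
\mathbb E\operatorname{Tr}\Sigma\ge87^{-r}-\frac2{\sqrt M},\qquad\mathbb E\|\Sigma\|_F^2=\mathbb E(u_\sigma\cdot u_{\sigma'})^2\le\frac9M.\tag{18}
$$

**Two bounds on $\mathbb E\operatorname{Tr}(\Sigma\Gamma_J)$.** For $I\subset J$, the law of total covariance gives $\mathbb E[\Gamma_J\mid\phi,x_I]\preceq\Gamma_I$. By convexity of $u\mapsto u^\top\Gamma_Ju$ and (16),

$$
\mathbb E\operatorname{Tr}(\Sigma\Gamma_J)\le\max_{I\subset J}\mathbb E\,\mu_I^\top\Gamma_J\mu_I\le\max_{I\subset J}\mathbb E\,\mu_I^\top\Gamma_I\mu_I\le\frac\varepsilon{2M}.
$$

For the opposite bound, write

$$
\operatorname{Tr}(\Sigma\Gamma_J)=\frac{(1-\|\mu_J\|^2)\operatorname{Tr}\Sigma}M+\operatorname{Tr}(\Sigma\Gamma_J^0).
$$

By Cauchy–Schwarz, (16) and (18), the last term has expectation at least $-3\sqrt\varepsilon/M$. For the first term, use (17) with $I=I'=J$, together with $t(|J|)\le1/3$ and $\operatorname{Tr}\Sigma\le1$:

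$$
\mathbb E\big[(1-\|\mu_J\|^2)\operatorname{Tr}\Sigma\big]\ge\frac23\,\mathbb E\operatorname{Tr}\Sigma-\frac2{\sqrt M}\ge\frac23\,87^{-r}-\frac4{\sqrt M}.
$$

Comparing the two bounds and using $\varepsilon\le2$ gives

$$
\frac23\,87^{-r}-\frac4{\sqrt M}\le\frac\varepsilon2+3\sqrt\varepsilon\le4\sqrt\varepsilon .
$$

Hence $\varepsilon\ge\big(87^{-r}/6-M^{-1/2}\big)_+^2$, which is the claimed bound. ∎
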